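\documentclass[10pt,a4paper,twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Sys}{\mathbf{\Sigma}}
\newcommand{\Par}{\mathbf{\Theta}}
\newcommand{\tz}{\theta^{[0]}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\col}{\mathbf{col}}
\newcommand{\vect}{\mathbf{vec}}
\newcommand{\proofof}[1]{\medskip\noindent\textbf{Proof of #1:}}
\newcommand{\done}{\hspace*{\fill}$\Diamond$}

\begin{document}

\title{A Short Proof of a Frequency Domain Rank Test for Identifiability of LFT Structured Descriptor Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of Zhou's rank test for global parameter identifiability from finitely many frequencies. The test applies to a regular and well-posed descriptor system whose matrices are a linear fractional transformation (LFT) of parameters ranging over an open set, provided that one associated transfer function matrix (TFM) has full normal row rank. The proof reads off the null space of the test matrix: each of its frequency blocks describes the real vectors in the range of a single TFM at one frequency. The samples must avoid the finitely many frequencies at which the latter TFM has a pole or loses rank. This restriction is implicit in the original proof, and an example shows that it cannot be dropped. Under the same assumptions, an identifiable parameter value passes the test with no more frequencies than there are parameters.
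\end{abstract}

\section{Introduction}

Before the parameters of a dynamic model are estimated, one needs to know that different parameter values lead to different external behaviors \cite{Ljung}. In frequency domain identification there is a further question, since a frequency response is measured at only finitely many points. Both questions arise for networked systems, which are often modeled as descriptor systems with matrices depending on the unknown parameters through a linear fractional transformation (LFT).

Several algebraic criteria are available for such models. Topology identifiability is related in \cite{vWTC} to the constant kernel of a transfer function matrix (TFM), that is, to the constant vectors that it annihilates. In \cite{Zhou22}, subsystem interactions are shown to be identifiable when two normal rank conditions hold. In \cite{ZY}, the question is reduced to whether a nonzero constant real vector lies in the column space of a polynomial matrix. A test on polynomial coefficients is derived there, together with an affine description of the indistinguishable interactions.

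The frequency sample version is Theorem 1 of Zhou \cite{Zhou}. When one TFM has full normal row rank (FNRR), it characterizes global identifiability through a full column rank (FCR) condition on a real matrix with one row block per frequency. Later studies remove the rank assumption in the time domain, at the price of a bilinear condition \cite{ZMLH}, and treat non-uniform sampling \cite{Zhou24} and tangential interpolation data \cite{ZL}.

The only proof of this theorem known to us is the original one. It passes to finitely many frequencies through coprime factorizations and a Vandermonde matrix. It then introduces an unknown complex matrix for each frequency and couples these unknowns in a large linear system. A Schur complement of the Gram matrix of that system is evaluated by means of a projection identity, and a chain of rank reductions finally produces the test matrix.

In this paper, all of these steps are avoided. The observation behind the proof is that the first frequency block of the test matrix, although constructed quite differently from the others, has the same meaning as they do. The null space of each block consists of the real vectors in the range of one TFM at the corresponding frequency. Frequencies therefore need not be coupled, and the test just says that finitely many subspaces of the parameter space have zero intersection. The proof also exposes a restriction left implicit in \cite{Zhou}: finitely many degenerate frequencies must be excluded, for otherwise the test can give a wrong answer.

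Three ingredients are borrowed. The factorization (\ref{eq:diff}) of a difference of two LFTs is also the starting point in \cite{Zhou}. Looking for constant vectors in a rational subspace is the viewpoint of \cite{vWTC,ZY}. Counting dimensions is how termination of the frequency search is shown in \cite{Zhou}. The sloppiness results of \cite{Zhou} are not discussed here.

Our notation is as follows. $\R^m$ is the space of real $m$-vectors, and $\ker X$ and $\im X$ are the null space and the range of a matrix $X$. The columns of $X_r^\perp$ and the rows of $X_l^\perp$ are bases of its right and left null spaces. Empty matrices are allowed, and a matrix without columns has FCR and range $\{0\}$. The symbol $\col$ denotes vertical stacking, $\vect$ stacks the columns of a matrix, and $\otimes$ is the Kronecker product. Superscripts $T$ and $H$ denote transpose and conjugate transpose. The normal rank of a TFM is its rank over the field $\R(\lambda)$ of real rational functions.

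\section{Problem Formulation and Preliminaries}

With $\delta$ denoting the time derivative or the forward shift, consider the descriptor system $\Sys$ given by
\begin{equation}\label{eq:sys}
E\delta(x)=A(\theta)x+B(\theta)u,\quad y=C(\theta)x+D(\theta)u .
\end{equation}
Its parameter vector $\theta$ belongs to a set $\Par\subseteq\R^q$, $q\ge1$, and
\begin{multline*}
\begin{bmatrix}A(\theta)&B(\theta)\\C(\theta)&D(\theta)\end{bmatrix}
=\begin{bmatrix}A_{xx}&B_{xu}\\C_{yx}&D_{yu}\end{bmatrix}\\
+\begin{bmatrix}B_{xv}\\D_{yv}\end{bmatrix}
[I-P(\theta)D_{zv}]^{-1}P(\theta)
\begin{bmatrix}C_{zx}&D_{zu}\end{bmatrix}.
\end{multline*}
Here $P(\theta)=\sum_{k=1}^q\theta_kP_k$ is an $m_v\times m_z$ matrix, $E$ is $m_x\times m_x$, and all coefficient matrices are real and known. Two assumptions are in force throughout.

\begin{itemize}
\item[\textbf{A1)}] $\Par$ is open and contains $0$, and $\det(\lambda E-A(\theta))\not\equiv0$ for all $\theta\in\Par$ (regularity).
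\item[\textbf{A2)}] $I-P(\theta)D_{zv}$ is invertible for all $\theta\in\Par$ (well-posedness).
\end{itemize}

These are the assumptions of \cite{Zhou}, except that convexity of $\Par$ is not required.

\begin{definition}
Given two parameter values, call a pair $(x(0),u)$ admissible if (\ref{eq:sys}) has a solution for both values. The values are distinguishable if every $x(0)$ that occurs in an admissible pair also occurs in one for which the two outputs differ. The system is globally identifiable at $\tz\in\Par$ if $\tz$ is distinguishable from every other element of $\Par$. It is locally identifiable at $\tz$ if this holds within some neighborhood of $\tz$.
\end{definition}

The TFM of the system is
\[
H(\lambda,\theta)=D(\theta)+C(\theta)[\lambda E-A(\theta)]^{-1}B(\theta).
\]
Since $A(0)=A_{xx}$, we may also define, for $a\in\{y,z\}$ and $b\in\{u,v\}$,
\[
G_{ab}(\lambda)=D_{ab}+C_{ax}(\lambda E-A_{xx})^{-1}B_{xb}.
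\]
The argument $\lambda$ is often suppressed. For any TFM $X$, the symbol $X(j\omega)$ means its value at $\lambda=j\omega$, $\omega\in\R$, in continuous time, and at $\lambda=e^{j\omega}$, $\omega\in(-\pi,\pi]$, in discrete time.

The following facts are standard \cite{Zhou22,ZY}. They are proved in the appendix, like all other results of this paper.

\begin{lemma}\label{lem:tfm}
For $\theta\in\Par$, both $I-P(\theta)G_{zv}$ and $I-G_{zv}P(\theta)$ are invertible over $\R(\lambda)$, and
\begin{equation}\label{eq:lft}
H(\lambda,\theta)=G_{yu}+G_{yv}[I-P(\theta)G_{zv}]^{-1}P(\theta)G_{zu}.
\end{equation}
Two parameter values are distinguishable if and only if their TFMs differ.
\end{lemma}

\section{Parameter Identifiability}

We first recall the matrices of the test. Fix $\tz\in\Par$. Let $W(\lambda)$ be an $m_v\times p$ matrix whose columns are a basis of $\ker G_{yv}$ over $\R(\lambda)$. In \cite{Zhou} this basis is taken from the Smith--McMillan form of $G_{yv}$, but any basis will do. Put
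\begin{equation}\label{eq:pi}
\Pi(\lambda)=[I-P(\tz)G_{zv}(\lambda)]W(\lambda).
\end{equation}
Let $\Omega$ be the set of frequencies at which $\Pi(j\omega)$ is finite and has FCR. As $\Pi$ has normal rank $p$, all but finitely many frequencies belong to $\Omega$.

Whenever $\Pi(j\omega)$ is finite, let $\Pi_r$ and $\Pi_j$ be its real and imaginary parts, and define
\begin{align*}
\overline\Pi_r(\omega)&=[\,\Pi_r\;\;-\Pi_j\,],&
\overline\Pi_j(\omega)&=[\,\Pi_j\;\;\Pi_r\,],\\
\Lambda(\omega)&=\overline\Pi_r(\omega)\,[\overline\Pi_j(\omega)]_r^\perp,&
\Xi(\omega)&=[\Lambda(\omega)]_l^\perp .
\end{align*}
Let the columns of $U_{\Pi,2}=U_{\Pi,2r}+jU_{\Pi,2j}$ be an orthonormal basis of the orthogonal complement of the complex space $\im\Pi(j\omega)$, as provided by a singular value decomposition. Abbreviate
\[
R(\omega)=[\,U_{\Pi,2r}\;\;U_{\Pi,2j}\,]^T .
\]
Finally, let $\Psi=[\,\vect(P_1)\;\cdots\;\vect(P_q)\,]$, and let the columns of $U_{\Psi,2}$ be an orthonormal basis of the orthogonal complement of $\im\Psi$. The test matrix is
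\begin{equation}\label{eq:ups}
\Upsilon(\omega_i|_{i=1}^N)=
\begin{bmatrix}
U_{\Psi,2}^T\\
I_{m_z}\otimes\col\{\Xi(\omega_1),\,R(\omega_i)|_{i=2}^N\}
\end{bmatrix}.
\end{equation}

Two families of real subspaces explain these constructions:
\begin{align*}
\K(\omega)&=\R^{m_v}\cap\im\Pi(j\omega),\\
\Ls(\omega)&=\{\eta\in\R^q:\text{all columns of }P(\eta)\text{ lie in }\K(\omega)\}.
\end{align*}
The first is the common null space of the two kinds of block in (\ref{eq:ups}). The second describes which parameter changes are invisible.

\begin{lemma}\label{lem:block}
If $\Pi(j\omega)$ is finite, then
\[
\K(\omega)=\im\Lambda(\omega)=\ker\Xi(\omega)=\ker R(\omega),
\]
and $\Lambda(\omega)$ has FCR if and only if $\omega\in\Omega$.
\end{lemma}

\begin{lemma}\label{lem:fiber}
Let $G_{zu}$ have FNRR and let $\theta\in\Par$. Then $H(\lambda,\theta)\equiv H(\lambda,\tz)$ if and only if $\theta-\tz$ belongs to
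\[
\Ls_*=\bigcap_{\omega\in\Omega}\Ls(\omega).
\]
\end{lemma}

Zhou's criterion \cite[Theorem 1]{Zhou} follows directly from these lemmas.

\begin{theorem}\label{th:main}
Suppose that A1) and A2) hold. If $\Sys$ is locally or globally identifiable at $\tz$, then $\Psi$ has FCR. If $\Psi$ has FCR and $G_{zu}$ has FNRR, then the following statements hold.
\begin{itemize}
\item[(a)] If $\overline\Pi_j(\omega_1)$ is defined and has FCR at some frequency $\omega_1$, then $\Sys$ is globally identifiable at $\tz$.
\item[(b)] $\Sys$ is globally identifiable at $\tz$ if and only if there are finitely many distinct $\omega_1,\dots,\omega_N\in\Omega$ for which both $\Lambda(\omega_1)$ and $\Upsilon(\omega_i|_{i=1}^N)$ have FCR.
\end{itemize}
\end{theorem}

In \cite{Zhou}, statement (b) is made for the case in which the hypothesis of (a) fails. With empty matrices allowed, there is no need to separate the cases. Note also that, by Lemma \ref{lem:block}, the condition on $\Lambda(\omega_1)$ only says that $\omega_1\in\Omega$.

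The set $\Omega$ is not mentioned in the statement in \cite{Zhou}, but the proof there takes $\Pi(j\omega_i)$ to have FCR at every sample. Requiring $\omega_i\in\Omega$ strengthens the necessity part of (b), and the sufficiency part is false without it. To see this, take the continuous time system with
\begin{gather*}
E=1,\quad A_{xx}=-1,\quad B_{xv}=C_{zx}^T=[\,0\;\;1\,],\\
D_{yv}=[\,1\;\;0\,],\quad D_{zu}=I_2,\quad
P(\theta)=\begin{bmatrix}0&0\\0&\theta\end{bmatrix},
\end{gather*}
all other coefficient matrices zero, $\Par=\R$ and $\tz=1$. Then A1) and A2) hold, $\Psi$ has FCR and $G_{zu}=I_2$. The output is always zero, so the system is not identifiable. With $W=\col\{0,1\}$ we get $\Pi=\col\{0,\lambda/(\lambda+1)\}$. The square matrix $\overline\Pi_j(\omega)$ has a zero row, so (a) does not apply. At $\omega_1=1$, the matrix $\Lambda(\omega_1)$ has FCR. At $\omega_2=0\notin\Omega$, the matrix $\Pi$ vanishes, so $R(\omega_2)$ has FCR, and hence so does $\Upsilon$. Both rank conditions are thus met by an unidentifiable system.

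\section{Choice of Frequency Samples}

The same subspaces show how many frequencies the test needs and how freely they can be chosen.

\begin{corollary}\label{cor:number}
Suppose that A1) and A2) hold, $G_{zu}$ has FNRR, and $\Sys$ is globally identifiable at $\tz$. Then the conditions of Theorem \ref{th:main}(b) can be met with
\[
N\le\min\{q,\;p+1\}.
\]
The frequencies may be chosen successively, each being arbitrary outside a finite set that depends on the earlier choices.
\end{corollary}

This bound does not involve the order of the system. Bounds on the number of experiments in terms of the number of parameters are known for general analytic models \cite{Sontag}.

For every $q$, there is a system for which the bound is attained. In continuous time, take $G_{zu}=1$, $G_{zv}=0$, $P(\theta)=\theta\in\R^q$, and let $G_{yv}$ be the row with entries $1/(k-\lambda^2)$, $k=1,\dots,q$. These entries are linearly independent over $\R$, so the system is identifiable by Lemma \ref{lem:tfm}. The row $G_{yv}(j\omega)$ is real and nonzero, and for $\omega\in\Omega$ its real null space is $\Ls(\omega)$. Each $\Ls(\omega)$ is therefore a hyperplane, and by (\ref{eq:ker}) below the test needs $q=p+1$ frequencies.

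Theorem \ref{th:main} concerns identifiability of the system. One may also ask whether a particular list of samples determines $\tz$. Let $\Omega_0$ consist of those $\omega\in\Omega$ at which the four TFMs $G_{ab}$ are finite, while $G_{yv}$, $G_{zu}$ and $I-P(\tz)G_{zv}$ attain their normal ranks. Again only finitely many frequencies are excluded.

\begin{corollary}\label{cor:samples}
Suppose that A1) and A2) hold, $\Psi$ has FCR, $G_{zu}$ has FNRR, and $\omega_1,\dots,\omega_N\in\Omega_0$. Then $\tz$ is the only $\theta\in\Par$ with $H(j\omega_i,\theta)=H(j\omega_i,\tz)$ for all $i$, if and only if $\Upsilon(\omega_i|_{i=1}^N)$ has FCR.
\end{corollary}

\section{Concluding Remarks}

For a regular and well-posed LFT structured descriptor system with $G_{zu}$ of FNRR, the rank test of \cite{Zhou} has been derived by computing the null space of its matrix. Apart from finitely many exceptions, each frequency confines an invisible parameter change to a real subspace, and the test checks that these subspaces meet only at the origin. The FNRR assumption serves to cancel the one factor in (\ref{eq:diff}) that is nonlinear in the competing parameter value. The argument does not cover systems for which this cancellation fails.

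\renewcommand{\theequation}{a\arabic{equation}}
\setcounter{equation}{0}

\section*{Appendix: Proofs of the Results}

\proofof{Lemma \ref{lem:tfm}}
Write $P=P(\theta)$ and consider, over $\R(\lambda)$, the equations $y=C_{yx}x+D_{yv}v+D_{yu}u$ and
\[
\begin{bmatrix}\lambda E-A_{xx}&-B_{xv}\\-PC_{zx}&I-PD_{zv}\end{bmatrix}
\begin{bmatrix}x\\v\end{bmatrix}
=\begin{bmatrix}B_{xu}\\PD_{zu}\end{bmatrix}u .
\]
Both diagonal blocks are invertible, and the two Schur complements are $\lambda E-A(\theta)$ and $I-PG_{zv}$. The first is invertible by A1). Hence so is the second, and so is $I-G_{zv}P$, which has the same determinant. Eliminating $v$ first gives $y=H(\lambda,\theta)u$, while eliminating $x$ first gives (\ref{eq:lft}).

Systems with equal TFMs have equal responses from $x(0)=0$, so their parameter values are not distinguishable. Suppose instead that the two TFMs differ on a real vector $e$. Let $w$ be the input with transform $\lambda^{-m_x-1}e$. For either system, Cramer's rule shows that $(\lambda E-A)^{-1}B\lambda^{-m_x-1}e$ is $O(\lambda^{-2})$ at infinity, so it is the transform of a state trajectory starting at $0$. Thus $(0,w)$ is admissible and yields different outputs. By linearity, for any admissible $(x(0),u)$, either this pair or the admissible pair $(x(0),u+w)$ yields different outputs. \done

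\proofof{Lemma \ref{lem:block}}
For real vectors $a,b$ and $\alpha=\col\{a,b\}$,
\[
\Pi(j\omega)(a+jb)=\overline\Pi_r(\omega)\alpha+j\,\overline\Pi_j(\omega)\alpha .
\]
This vector is real exactly when $\alpha=[\overline\Pi_j(\omega)]_r^\perp\beta$ for a real $\beta$. In that case $\beta$ is unique and the vector equals $\Lambda(\omega)\beta$. Hence $\K(\omega)=\im\Lambda(\omega)=\ker\Xi(\omega)$, and $\Pi(j\omega)$ has a nonzero null vector if and only if $\Lambda(\omega)$ has one.

Next, $\xi\in\im\Pi(j\omega)$ if and only if $U_{\Pi,2}^H\xi=0$. For real $\xi$, the real and imaginary parts of this equation say that $R(\omega)\xi=0$. \done

\proofof{Lemma \ref{lem:fiber}}
Write $P=P(\theta)$, $P^{[0]}=P(\tz)$ and $F=G_{yv}(I-P^{[0]}G_{zv})^{-1}$. We have $(I-PG_{zv})^{-1}P=P(I-G_{zv}P)^{-1}$ and
\[
(I-P^{[0]}G_{zv})P-P^{[0]}(I-G_{zv}P)=P-P^{[0]} .
\]
Together with (\ref{eq:lft}), these identities give
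\begin{multline}\label{eq:diff}
H(\lambda,\theta)-H(\lambda,\tz)\\
=F\,(P-P^{[0]})\,(I-G_{zv}P)^{-1}G_{zu}.
\end{multline}
The factor $(I-G_{zv}P)^{-1}G_{zu}$ has FNRR. The two TFMs are therefore equal if and only if $F\xi\equiv0$ for every column $\xi$ of the real matrix $P-P^{[0]}=P(\theta-\tz)$.

By (\ref{eq:pi}), the $p$ columns of $\Pi$ are a basis of $\ker F$ over $\R(\lambda)$. So $F\xi\equiv0$ if and only if all minors of order $p+1$ of $[\,\Pi\;\;\xi\,]$ vanish identically. These minors are rational functions that are finite on the infinite set $\Omega$, so they vanish identically if and only if they vanish at every $\omega\in\Omega$. At such a frequency $\Pi(j\omega)$ has rank $p$, and the minors all vanish exactly when $\xi\in\K(\omega)$. \done

\proofof{Theorem \ref{th:main}}
Note that $\Psi\eta=\vect(P(\eta))$. If $\Psi\eta=0$ with $\eta\ne0$, then for all small $t$ the value $\tz+t\eta$ lies in $\Par$ and gives the same system matrices as $\tz$. This proves the first assertion.

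Now let $\Psi$ have FCR and $G_{zu}$ have FNRR. Since $\Par$ is open and $\Ls_*$ is a subspace, Lemmas \ref{lem:tfm} and \ref{lem:fiber} show that $\Sys$ is globally identifiable at $\tz$ if and only if $\Ls_*=\{0\}$.

(a) Here $\Lambda(\omega_1)$ has no columns. By Lemma \ref{lem:block}, $\omega_1\in\Omega$ and $\K(\omega_1)=\{0\}$. Thus $\Ls_*\subseteq\Ls(\omega_1)=\ker\Psi=\{0\}$.

(b) Let $\omega_1,\dots,\omega_N\in\Omega$, and let $X$ be a real $m_v\times m_z$ matrix. The upper block of (\ref{eq:ups}) annihilates $\vect(X)$ exactly when $X=P(\eta)$ for some $\eta\in\R^q$. By Lemma \ref{lem:block}, the lower block annihilates it exactly when every column of $X$ lies in every $\K(\omega_i)$. Therefore
\begin{equation}\label{eq:ker}
\ker\Upsilon(\omega_i|_{i=1}^N)=\Psi\Big(\bigcap_{i=1}^N\Ls(\omega_i)\Big).
\end{equation}
If $\Upsilon$ has FCR, then this intersection is zero because $\Psi$ is injective, and so $\Ls_*=\{0\}$.

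Conversely, choose a nonempty finite subset of $\Omega$ for which the intersection in (\ref{eq:ker}) has the least dimension. No further frequency can shrink this intersection, so it equals $\Ls_*$. If $\Ls_*=\{0\}$, the corresponding $\Upsilon$ has FCR by (\ref{eq:ker}), and $\Lambda(\omega_1)$ has FCR by Lemma \ref{lem:block}. \done

\proofof{Corollary \ref{cor:number}}
Suppose that $k\ge0$ frequencies have been chosen and that $\bigcap_{i\le k}\Ls(\omega_i)$, understood as $\R^q$ for $k=0$, contains some $\eta\ne0$. Since $\Ls_*=\{0\}$, there is a column $\xi$ of $P(\eta)$ for which some minor of order $p+1$ of $[\,\Pi\;\;\xi\,]$ is not identically zero. Let $\omega_{k+1}$ be any element of $\Omega$ other than the finitely many zeros of that minor.

Then $\xi$ lies in $\K(\omega_i)$ for $i\le k$, but not in $\K(\omega_{k+1})$. So $\omega_{k+1}$ is a new frequency, and it lowers the dimensions of both $\bigcap_i\Ls(\omega_i)$ and $\bigcap_i\K(\omega_i)$. The first dimension starts at $q$. The second is at most $p$ after one step, because real vectors that are independent over the reals remain independent over the complex numbers. The procedure therefore stops after at most $\min\{q,p+1\}$ steps, with $\bigcap_i\Ls(\omega_i)=\{0\}$. The claim follows from (\ref{eq:ker}) and Lemma \ref{lem:block}. \done

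\proofof{Corollary \ref{cor:samples}}
For $\omega\in\Omega_0$, the matrices $F(j\omega)$ and $\Pi(j\omega)$ have ranks $m_v-p$ and $p$, and their product is zero. Hence
\[
\Ls(\omega)=\{\eta\in\R^q:F(j\omega)P(\eta)=0\}.
\]

Suppose that $\Upsilon$ has FCR and that $\theta\in\Par$ gives the same samples as $\tz$. For each $i$, inverting an $m_z\times m_z$ submatrix of $G_{zu}$ that is nonsingular at $\omega_i$ gives a rational right inverse $Q_i$ of $G_{zu}$ that is finite there. By (\ref{eq:diff}),
\begin{multline*}
[H(\lambda,\theta)-H(\lambda,\tz)]\,Q_i\,[I-G_{zv}P(\theta)]\\
=F\,P(\theta-\tz).
\end{multline*}
Evaluation at $\omega_i$ shows that $\theta-\tz\in\Ls(\omega_i)$. As this holds for all $i$, (\ref{eq:ker}) gives $\theta=\tz$.

If $\Upsilon$ does not have FCR, then by (\ref{eq:ker}) some $\eta\ne0$ lies in every $\Ls(\omega_i)$. For small $t\neq0$, the value $\theta=\tz+t\eta$ belongs to $\Par$, and each $I-G_{zv}(j\omega_i)P(\theta)$ is invertible by continuity. By (\ref{eq:diff}), this value gives the same samples as $\tz$. \done

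\begin{thebibliography}{9}

\bibitem{Ljung}
L. Ljung, \emph{System Identification: Theory for the User}, 2nd ed. Prentice Hall, 1999.

\bibitem{vWTC}
H. J. van Waarde, P. Tesi and M. K. Camlibel, ``Topology identification of heterogeneous networks: Identifiability and reconstruction,'' \emph{Automatica}, vol. 123, 2021; arXiv:1909.11054.

\bibitem{Zhou22}
T. Zhou, ``Structure identifiability of an NDS with LFT parametrized subsystems,'' \emph{IEEE Trans. Automatic Control}, vol. 67, pp. 6682--6697, 2022.

\bibitem{ZY}
T. Zhou and K. Yin, ``Global structure identifiability and reconstructibility of an NDS with descriptor subsystems,'' arXiv:2107.01124, 2021.

\bibitem{Zhou}
T. Zhou, ``Frequency domain identifiability and sloppiness of descriptor systems with an LFT structure,'' arXiv:2206.10814, June 2022.

\bibitem{ZMLH}
T. Zhou, L. Mu, Y. Li and W. Huang, ``Identifiability of an LFT structured descriptor system in the time domain,'' \emph{IEEE Trans. Automatic Control}, vol. 69, pp. 4734--4741, 2024.

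\bibitem{Zhou24}
T. Zhou, ``Identification of LFT structured descriptor systems with slow and non-uniform sampling,'' arXiv:2407.00629, 2024.

\bibitem{ZL}
T. Zhou and Y. Li, ``Parameter recovery from tangential interpolations for systems with an LFT structure,'' arXiv:2511.06011, 2025.

\bibitem{Sontag}
E. D. Sontag, ``For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification,'' \emph{J. Nonlinear Science}, vol. 12, pp. 553--583, 2002.

\end{thebibliography}

\end{document}
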